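# Online convex combination of ranking models with replay: square-root regret for cumulatively concave rewards

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weights of an ensemble of $N$ ranking models can be learned online by evaluating the ranking measure at a few weight vectors per round. Ranking measures are discontinuous, and the known regret bounds for this task approach the horizon $T$ as $N$ grows. We show that this can be avoided if the cumulative reward has a concave shape and evaluations may be spent on logged interactions (replay). The individual rewards are arbitrary bounded functions fixed in advance. We assume that every partial sum is within $\xi$ of a function that is concave, possibly after a known monotone rescaling of bounded distortion. First, we propose an algorithm that makes at most $M\ge2$ evaluations in any round, and at most three per round on average. Its regret is $\sqrt T+T^{2/3}M^{-1/3}+\xi$, up to factors polynomial in $N$, the distortion and $\ln T$. Second, we prove lower bounds for $N$ at least of order $\ln(MT)$. When $\xi$ is at the level of sampling noise, the above rate is optimal up to the same factors. Without replay, the worst-case regret is $\Omega(T/N^3)$, even if all partial sums are exactly concave.

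**Keywords** Ranking combination · Online learning · Black-box optimization · Replay

## 1 Introduction

A recommender system usually merges the scores of several base rankers. Users, items and base rankers all change over time, so the weights of the combination have to be learned on the stream of interactions. The natural objective is a ranking measure such as NDCG (Järvelin and Kekäläinen 2000). For one interaction it is a piecewise constant function of the weights, and only a few of its values can be computed per round.

Frigó and Kocsis (2022) proposed two methods for this task. Their grid algorithm, LAG, has regret of order $T(MT)^{-1/(N+1)}$ with $N$ rankers, $T$ rounds and $M$ evaluations per round. Reaching $\sqrt T$ takes about $T^{(N-1)/2}$ evaluations per round. Their local method, RFDSA+, scales well in experiments but has no guarantee. They also observed that the measured reward, although erratic in a single round, appears smooth and unimodal once it is summed over time.

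This raises the question that we study. Can a benign shape of the *cumulative* reward give a guarantee that is polynomial in $N$, for discontinuous and non-stationary rewards and with few evaluations?

We formalize the shape by requiring every partial sum of the rewards to be approximately concave, possibly after a known monotone rescaling. Nothing is required of the shape of a single reward. The answer then depends on a resource that is absent from the usual bandit protocol: whether an evaluation may be applied to an earlier interaction. We call this *replay*. It is available whenever the base scores are logged, and it takes the same computation as an evaluation on the current interaction.

Our main result is an algorithm with replay that uses $3T$ evaluations in total. For rewards fixed in advance, it has regret $\sqrt T+T^{2/3}M^{-1/3}$ plus the deviation from concavity, up to factors polynomial in $N$, $\ln T$ and the distortion of the rescaling. In particular, three evaluations per round on average give the full-information exponent $1/2$ for any number of rankers, if occasional bursts of $\sqrt T$ evaluations are allowed. With a hard limit of two per round, the exponent is $2/3$.

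We complement this with two lower bounds for ensembles of size at least of order $\ln(MT)$. If deviations from concavity at the level of sampling noise are allowed, the trade-off between regret and burst size is optimal. Without replay, the worst-case regret is linear in $T$ up to a factor $N^3$, even under exact concavity.

The article is organized in the following way. Section 2 reviews related research, and Sect. 3 defines the problem. The algorithm is described in Sect. 4, and the upper and lower bounds are stated in Sect. 5. Section 6 concludes. The proofs are in the Appendix.

## 2 Related research

Let $d=N-1$. For Lipschitz rewards, exponential weights has regret $\tilde O(\sqrt T)$ with full information (Maillard and Munos 2010). With bandit feedback the exponent is $(d+1)/(d+2)$ (Kleinberg 2005). LAG applies the limited advice forecaster of Seldin et al. (2014) to a grid, and needs regularity of the cumulative reward only. Two-point feedback improves the exponent to $\max\{1/2,1-1/d\}$ if every reward is Lipschitz (see Eldowa and Gaillard 2026, and the references therein). Podimata and Slivkins (2021) obtain instance-dependent exponents by adaptive discretization. Cohen-Addad and Kanade (2017) and Balcan et al. (2018) treat piecewise constant or piecewise Lipschitz rewards. Under limited evaluations, the worst-case exponents in this line of work tend to one with the dimension.

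Polynomial dependence on the dimension is known when *each* reward is concave (Flaxman et al. 2005; Agarwal et al. 2010; Bubeck et al. 2017). Bakhtiari et al. (2026) obtain $\tilde O(d^{3/2}\sqrt T)$ from one evaluation per round. Extensions allow a reparametrization under which each loss is convex (Barakat et al. 2026), or deviations from convex losses that obey a global budget (Cheng et al. 2026). In our setting every reward may be far from concave, and so may the sum over any window that does not start at round one. In exchange, we use additional evaluations that do not affect the collected reward. Theorem 2 shows that no method restricted to the current reward can handle this setting with polynomial dependence on $N$.

Access to past rounds appears in oracle-based online learning (Hazan and Koren 2016). For example, Suggala and Netrapalli (2020) solve a perturbed offline problem in every round. We charge for every function value, and can afford only polylogarithmically many offline computations in $T$. For these we use the sampler of Belloni et al. (2015). Narayanan and Rakhlin (2017) track changing log-concave distributions with a random walk that has access to the current density.

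We borrow two further ideas. The principle that a moving optimum pays for a restart comes from bandit convex optimization (Hazan and Li 2016; Bubeck et al. 2017). There the algorithm forgets the past, which is not possible here. Our test points have the form of the stretch move of Goodman and Weare (2010), although we use them for a different purpose.

## 3 Problem setup

Let $N\ge2$ and $T\ge10$. Rankings are invariant to the scale of the weights, so the parameter space is the simplex
$$\Theta=\Big\{\theta\in\mathbb R^N_{0+}:\sum_i\theta_i=1\Big\}.$$
The reward of round $t$ is a measurable function $r_t:\Theta\to[0,1]$. In ranking combination, $r_t(\theta)$ is the ranking measure of the list sorted by the $\theta$-weighted base scores. As in prequential evaluation, the interactions do not depend on the recommendations. Thus $r_1,\dots,r_T$ are fixed in advance.

In each round $t$, the learner takes the following steps.

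1. It selects $\theta_t$, and collects and observes $r_t(\theta_t)$. This counts as one evaluation.
2. It requests at most $M-1$ further values $r_s(\theta)$, adaptively. A *one-pass* learner must take $s=t$. A learner *with replay* may take any $s\le t$.

We write $R_t=\sum_{s\le t}r_s$ for the cumulative reward and $W_t=\sum_{s\le t}r_s(\theta_s)$ for the collected reward. The regret is
$$\mathfrak R_t=\sup_{\theta\in\Theta}R_t(\theta)-W_t .$$

A *link* with distortion $\Lambda\ge1$ is a concave differentiable function $\psi$ on $[0,1]$ such that $1\le\psi'\le\Lambda$ and $\psi'$ is $\Lambda$-Lipschitz.

**Property 1 (Cumulative concavity)** *The reward sequence is $(\psi,\xi)$-concave if for every $t\le T$ there is a function $\tilde R_t:\Theta\to[0,t]$ such that*
$$\sup_\Theta|R_t-\tilde R_t|\le\xi\qquad\text{and}\qquad\psi(\tilde R_t/t)\ \text{is concave}.$$
*If $\psi$ is the identity, we call the sequence $\xi$-concave.*

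The learner knows $T$, $\psi$ and $\xi$.

The link admits bell-shaped curves. For instance, log-concave averages that are at least $v_0>0$ are covered with $\Lambda=v_0^{-2}$: take the logarithm and continue it linearly below $v_0$. The tolerance $\xi$ absorbs the small steps of an empirical ranking measure. The maximizer of $R_t$ may move with $t$, and each $r_t$ may be flat almost everywhere.

## 4 Limited advice on pools (LAP)

We first motivate the algorithm, and then describe it in full.

Exponential weights with learning rate $\eta$ plays from the density proportional to $e^{\eta R_t}$. Under Property 1, this density can be sampled with polynomially many approximate values of $R_t$. Each value must be accurate to about $1/\eta$, and so costs about $(\eta T)^2$ replays. The density may change substantially in $1/\eta$ rounds. Resampling that often costs $(\eta T)^3$ evaluations, which is $T^{3/2}$ at the desired rate $\eta=T^{-1/2}$.

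LAP instead draws a small *pool* of weight vectors and runs a limited advice forecaster on it. The forecaster ensures that the regret against any pool point cannot grow appreciably. The pool is kept until the learner has gained $1/\eta$ over half of the sampled points. We will show that the learner has then gained $\Omega(1/\eta)$ over the soft maximum of $R_t$ on the *whole* simplex. After enough such phases, the accumulated lead allows $\eta$ to be halved, which makes resampling four times cheaper.

The danger is that a good region emerges far from the pool. To exclude this, we add test points, obtained by pushing each sample slightly away from an independent one. By concavity, appreciable new mass cannot appear anywhere without raising the reward at a noticeable fraction of the test points.

### 4.1 Sampling

We use the following known result.

**Proposition 1 (Belloni et al. 2015, Lemma 5 and Theorems 4–6)** *Let $F:\Theta\to\mathbb R$ be within $1$, in supremum norm, of a concave $B$-Lipschitz function, and let $\gamma\in(0,1/2)$. There is an algorithm that queries $F$ at no more than $S=N^6\operatorname{polylog}(NB/\gamma)$ points, and returns a point whose law is within total variation distance $\gamma$ of the density proportional to $e^F$.*

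The bound given there is $\tilde O(d^{4.5})$ for well-rounded bodies. Their mixing time is quadratic in the ratio of the outer and inner radii. For the simplex this ratio is $d$ rather than $\sqrt d$, which the exponent $6$ accommodates.

For $\hat v\in[0,t]$, we normalize the link so that it is tangent to the identity at $\hat v$:
$$\Psi_{t,\hat v}(v)=\hat v+t\,\frac{\psi(v/t)-\psi(\hat v/t)}{\psi'(\hat v/t)} .$$
For the identity link, $\Psi_{t,\hat v}(v)=v$.

Let $\alpha=1/(\Lambda T)$ and $\sigma(\theta)=(1-\alpha)\theta+\alpha\mathbf 1/N$. Let $\Gamma$ consist of the points of $\Theta$ whose coordinates are multiples of $1/\lceil2N/\alpha^2\rceil$. Whenever LAP plays or evaluates $\theta$, it actually uses a point of $\Gamma$ within $\ell_\infty$ distance $\alpha^2/(2N)$ of $\sigma(\theta)$, chosen by a fixed rule. We have $\ln|\Gamma|=O(N\ln(N\Lambda T))$. The grid is never enumerated.

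### 4.2 The algorithm

The constants of the algorithm are
$$\varepsilon=10^{-3},\qquad D=(N+4)\ln(\Lambda T),\qquad H=5\Lambda D^2/\varepsilon,\qquad J=\lceil16H\rceil,$$
$$\lambda=\frac1{10(N+D)},\qquad p=\frac{\lambda^3}{400(N+1)},\qquad m=\Big\lceil\frac{5\ln T}p\Big\rceil,$$
$$n_\eta=\big\lceil2(\Lambda\eta T/\varepsilon)^2\ln(2|\Gamma|T^4)\big\rceil,\qquad\beta=\frac1m\sqrt{\frac{2\ln(2m)}T}.$$
All samples are drawn by Proposition 1, with $\gamma=T^{-4}/(2m+1)$ and $B=2N\Lambda/\alpha^2$.

**Algorithm 1: LAP**

Play arbitrarily for $\lceil H/\eta_0\rceil$ rounds and set $\eta\leftarrow\eta_0$. Then repeat the following *phase* until round $T$. Here $s$ denotes the last round before the phase.

1. Draw $s_1,\dots,s_{n_\eta}$ independently and uniformly from $\{1,\dots,s\}$. Let $\hat R=\frac s{n_\eta}\sum_ir_{s_i}$.
2. Sample $X_0$ with density proportional to $\exp(\eta s\psi(\hat R/s))$. Set $\hat v=\hat R(X_0)$.
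3. Sample $X_1,X_1',\dots,X_m,X_m'$ independently, with density $q\propto\exp(\eta\Psi_{s,\hat v}(\hat R))$.
4. Let $Y_i=X_i+\lambda(X_i-X_i')$. The pool $P$ is the list of $X_1,\dots,X_m$ and of those $Y_i$ that lie in $\Theta$. Set $\hat C(z)=0$ for $z\in P$.
5. In each subsequent round $t$:
   - play $z\in P$ with probability proportional to $\exp(\beta\hat C(z))$;
   - evaluate $r_t$ at an independent uniform $z'\in P$, and add $|P|\,r_t(z')$ to $\hat C(z')$;
   - end the phase if $\hat C(X_i)\le W_t-W_s-1/\eta$ for at least half of $X_1,\dots,X_m$.
6. After every $J$ phases, set $\eta\leftarrow\eta/2$.

Steps 1–4 need at most $Q(\eta)=(2m+2)Sn_\eta$ replays. These are made at the rate of $M-1$ per round, while the learner plays arbitrarily. They therefore take at most $\tau=\lceil Q(\eta_0)/(M-1)\rceil$ rounds.

With $\rho=6m\sqrt{2T\ln(6mT^5)}$, the initial learning rate must satisfy
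$$\eta_0\big(\rho+\tau+4\Lambda(\xi+1)\big)\le\varepsilon,\qquad3JQ(\eta_0)\le T.\tag{1}$$
Throughout, $\tilde O$ hides factors polylogarithmic in $N$, $\Lambda$ and $T$. We have $m=\tilde O(N^4)$ and $J=\tilde O(\Lambda N^2)$. Also $Q(\eta)=\tilde O(N^{11}\Lambda^2\eta^2T^2)$ for $\eta T\ge1$. Hence (1) holds with
$$\frac1{\eta_0}=\tilde O\Big(\Lambda^{3/2}N^{13/2}\sqrt T+\Lambda^{2/3}N^{11/3}\frac{T^{2/3}}{M^{1/3}}+\Lambda\xi\Big),\tag{2}$$
unless the right-hand side exceeds $T$. In that case the bound below is trivial, and LAP plays arbitrarily.

## 5 Theoretical properties

We first give the upper bound for LAP. We then show that replay is necessary, and that the dependence on $T$ and $M$ cannot be improved.

### 5.1 Upper bound

**Theorem 1** *Let $M\ge2$, and let the reward sequence be $(\psi,\xi)$-concave for a link with distortion $\Lambda$. LAP makes at most $M$ evaluations in any round, and at most $3T$ in total. With probability at least $1-1/T$,*
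$$\max_{t\le T}\mathfrak R_t=\tilde O\Big(\Lambda^3\Big(N^9\sqrt T+N^6\frac{T^{2/3}}{M^{1/3}}+N^2\xi\Big)\Big).$$

The exponents of $T$ do not depend on the number of rankers. For $M\ge\sqrt T$, the second term is dominated by the first. The log is consulted in only $\tilde O(\Lambda N^2)$ phases, and all other rounds use at most two evaluations.

Sampling noise does not harm the bound. The next statement allows dependent interactions, such as those produced by base rankers that are themselves trained on the stream.

**Corollary 1** *Let $M\ge2$. Let $r_1,\dots,r_T$ be random and independent of the learner's randomization, and put $\bar R_t=\sum_{s\le t}\mathrm E[r_s\mid r_1,\dots,r_{s-1}]$. Suppose that $\psi(\bar R_t/t)$ is almost surely concave for every $t$. Run LAP with $\xi=\sqrt{2T\ln(2|\Gamma|T^2)}$. Then, with probability at least $1-2/T$,*
$$\sup_\Theta\bar R_T-W_T=\tilde O\Big(\Lambda^3\Big(N^9\sqrt T+N^6\frac{T^{2/3}}{M^{1/3}}\Big)\Big).$$

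### 5.2 Lower bounds

For $N\ge4$, define
$$k=\lfloor N/2\rfloor-1,\qquad\omega=N^{-3}(MT)^{-3/k}.$$
Below, $c$ and $C$ are positive absolute constants.

**Theorem 2** *For every one-pass learner with $M$ evaluations per round, there is a $0$-concave reward sequence on which $\mathrm E[\mathfrak R_T]\ge c\,\omega T$.*

For fixed $N$ and $M$, this lower bound has exponent $1-O(1/N)$. Thus a one-pass learner suffers the same curse of dimensionality as LAG, even if all partial sums are exactly concave.

**Theorem 3** *Let $\xi=C\sqrt{NT\ln(NT)}$. For every learner with replay and $M$ evaluations per round, there is a $\xi$-concave reward sequence on which*
$$\mathrm E[\mathfrak R_T]\ge c\Big(\sqrt T+\omega\frac{T^{2/3}}{M^{1/3}}\Big).$$

If $N\ge2\log_2(MT)+4$, then $\omega\ge N^{-3}/8$. The three theorems then give the following characterization.

**Corollary 2** *Let $M\ge2$ and $N\ge2\log_2(MT)+4$, and let $\xi$ be as in Theorem 3. Up to factors polynomial in $N$, the minimax expected regret over $\xi$-concave sequences is $T$ for one-pass learners, and $\sqrt T+T^{2/3}M^{-1/3}$ for learners with replay.*

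Two natural weakenings of Property 1 fail even with replay. It is not enough for the partial sums to be merely unimodal. It is also not enough for only the final sum $R_T$ to be concave. Both examples are given in Sect. B.2.

## 6 Conclusions

We studied online ranking combination under a shape condition on the cumulative reward. For approximately concave partial sums, replay makes the regret polynomial in the number of rankers, with a constant average number of evaluations. The per-round limit determines where the rate lies between $\sqrt T$ and $T^{2/3}$. Without replay, no such guarantee is possible.

The results are theoretical, and we report no experiments. The powers of $N$ in Theorem 1 are too large for direct use, and the link and the tolerance must be known. Whether a given data stream satisfies Property 1 is an empirical question. The lower bounds concern black-box evaluations of bounded rewards; the hard instances are not built from item scores. Reducing the powers of $N$, and handling users who react to the recommendations, are left for future research.

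## A Proof of regret upper bounds

The proof uses the soft maximum of the regret as a potential. After some preliminaries, we prove a geometric lemma about the test points. We then show that every completed phase decreases the potential by a constant factor.

### A.1 Preliminaries

The function $\psi(\tilde R_t/t)$ is concave and has oscillation at most $\Lambda$. Hence, for $\theta,\theta'\in\Theta$ and $b\in[0,1]$,
$$t\psi\big(\tilde R_t((1-b)\theta+b\theta')/t\big)\ge t\psi\big(\tilde R_t(\theta)/t\big)-b\Lambda T.\tag{3}$$
Since $\psi'\ge1$, the same inequality holds with $\tilde R_t$ in place of $t\psi(\tilde R_t/t)$. In particular, $\tilde R_t\circ\sigma\ge\tilde R_t-1$.

Suppose that all coordinates of $\theta$ and $\theta'$ are at least $\alpha/(2N)$, and let $b=(2N/\alpha)\|\theta-\theta'\|_\infty\le1$. Then $\theta'\in(1-b)\theta+b\Theta$, and symmetrically. By (3), $\tilde R_t$ is $2N/\alpha^2$-Lipschitz on the set of such points. Rounding $\sigma(\theta)$ to $\Gamma$ therefore changes $\tilde R_t$ by at most one.

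From now on, $r_t$ denotes the reward composed with $\sigma$ and the rounding. Likewise, $\tilde R_t$ denotes $\tilde R_t\circ\sigma$, and $\xi$ denotes $\xi+1$. Property 1 and (3) remain valid, and $\tilde R_t$ is now Lipschitz on all of $\Theta$. Condition (1) gives, for every $\eta\le\eta_0$,
$$\eta(\rho+\tau+4\Lambda\xi)\le\varepsilon.\tag{4}$$

Normalize the volume of $\Theta$ to one. For the current learning rate, define
$$G_t=\eta(\tilde R_t-W_t),\qquad G_t^*=\max_\Theta G_t,\qquad Z_t=\int_\Theta e^{G_t}.$$
By (4), $|G_t-G_{t-1}|\le\eta(1+2\xi)\le\varepsilon$ pointwise.

Since $\hat C\ge0$, a phase can end only when $W_t-W_s\ge1/\eta$. A completed phase therefore lasts at least $1/\eta$ rounds, and $\eta$ is halved only at times $t\ge J/\eta\ge2H/\eta$. Consequently,
$$\eta s\ge H\quad\text{at the start of every phase.}\tag{5}$$

**Lemma 1** *Let $\eta\le\varepsilon$ and $\eta t\ge H$.*

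*(a) We have $e^{G_t^*-D}\le2T^{-5}Z_t\le\varepsilon Z_t$. In particular, $\ln Z_t\le G_t^*\le\ln Z_t+D$.*

*(b) Let $\hat v\in[0,t]$ satisfy $|\hat v-\max\tilde R_t|\le2D/\eta$. Then $F_t=\eta(\Psi_{t,\hat v}(\tilde R_t)-W_t)$ is concave, and*
$$F_t\le G_t\le\max\{F_t+\varepsilon,\ G_t^*-D\}.$$

*Proof* (a) Shrink $\Theta$ by the factor $\alpha$ towards a maximizer of $\tilde R_t$. The resulting set has volume $\alpha^{N-1}$, and $G_t\ge G_t^*-\eta$ on it by (3). So $Z_t\ge\alpha^{N-1}e^{G_t^*-\eta}$. The claim follows from $e^{-D}=\alpha^{N+4}$ and $\alpha\le1/T$.

(b) The function $F_t$ is a positive multiple of $\psi(\tilde R_t/t)$ plus a constant, so it is concave. The assumptions on $\psi$ give
$$0\le v-\Psi_{t,\hat v}(v)\le\frac{\Lambda(v-\hat v)^2}{2t}.$$
Where $G_t>G_t^*-D$, we have $|\tilde R_t-\hat v|\le3D/\eta$. There $G_t-F_t\le9\Lambda D^2/(2\eta t)\le\varepsilon$. ∎

### A.2 New mass is visible at the test points

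We identify the affine hull of $\Theta$ with $\mathbb R^{N-1}$, and add a height coordinate $v$. Let $\mu$ be the measure $e^v\,d\theta\,dv$ on $\mathbb R^N$. We use two classical facts.

- For convex bodies $A,A'$ and $u\in[0,1]$, we have $\mu((1-u)A+uA')\ge\mu(A)^{1-u}\mu(A')^u$ (Prékopa 1971).
- A convex body $K\subset\mathbb R^N$ with centroid $z_0$ satisfies $z_0-K\subseteq N(K-z_0)$ (Schneider 2014).

**Lemma 2** *Let $K\subseteq\{0\le v\le D\}$ and $L\subseteq\{v\ge0\}$ be convex bodies in $\mathbb R^N$ with*
$$\mu(K\cap L)\ge\mu(K)/10,\qquad\mu(L)\ge1.05\,\mu(K\cap L).$$
*Let $U$ and $U'$ be independent, with law $\mu$ conditioned on $K$. Then*
$$\Pr\big[U+\lambda(U-U')\in L\setminus K\big]\ge\frac{\lambda^3}{300(N+1)}.$$

*Proof* For a measurable $K'\subseteq K$ and a point $w$ of nonnegative height, a change of variables gives
$$\mu\big((1-\lambda)K'+\lambda w\big)\ge(1-\lambda)^Ne^{-\lambda D}\mu(K')\ge0.9\,\mu(K').\tag{6}$$

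*Step 1: part of the new mass is close to $K$.* Let $A=K\cap L$. The bodies $(1-u)A+uL$ increase continuously from $A$ to $L$. One of them, say $A'$, has measure $1.05\,\mu(A)$.

Take $w\in A'$. The set $(1-\lambda)A+\lambda w$ lies in $A'$. By (6), its measure exceeds $\mu(A'\setminus A)$, so it meets $A$. Thus $(1-\lambda)x'+\lambda w=x$ for some $x,x'\in A$, that is, $w=x'+(x-x')/\lambda$. This shows that $A'\subseteq A+\lambda^{-1}(A-A)$.

Put $\delta=\lambda^3/(N+1)$ and $E=\big((1-\delta)A+\delta A'\big)\setminus A$. Then
$$E\subseteq L\setminus K,\qquad E\subseteq K+\frac\delta\lambda(K-K).$$
By Prékopa's inequality,
$$\mu(E)\ge(1.05^\delta-1)\mu(A)\ge\delta\ln(1.05)\,\mu(K)/10.$$

*Step 2: most dilations of $K$ cover $E$.* The centroid $z_0$ of $K$ satisfies $K-K\subseteq(N+1)(K-z_0)$. Let $K^\circ=(1-\lambda)K+\lambda z_0$. By (6), $\Pr[U'\in K^\circ]\ge0.9$.

For $z\in K^\circ$, convexity gives $\lambda(K-z_0)\subseteq K-z$. Hence $\frac\delta\lambda(K-K)\subseteq\lambda(K-z)$, and so
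$$E\subseteq z+(1+\lambda)(K-z).$$

*Step 3: the density of the test point.* Condition on $U'=z\in K^\circ$. The point $U+\lambda(U-z)$ ranges over $z+(1+\lambda)(K-z)$, and its height exceeds that of $U$ by at most $\lambda D$. Its density at a point of height $v$ in this set is therefore at least
$$(1+\lambda)^{-N}e^{-\lambda D}e^v/\mu(K)\ge0.9\,e^v/\mu(K).$$
The required probability is thus at least $0.81\,\mu(E)/\mu(K)\ge\delta/300$. ∎

### A.3 The good event of a phase

Fix a phase that starts after round $s$, and condition on the past. Let $\hat C_t$ be the value of $\hat C$ after round $t$, with $\hat C_t=0$ before Step 5 begins. Put
$$\Delta_t=G_t-G_s,\qquad\ell_t=\eta\big(\hat C_t-(W_t-W_s)\big).$$
The phase ends when $\ell_t(X_i)\le-1$ for at least half of the $X_i$. Before Step 5 begins, $\ell_t\ge-\eta\tau>-1$.

**Lemma 3** *With probability at least $1-T^{-3}$, all of the following hold.*

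*(i) $\eta\Lambda\sup|\hat R-\tilde R_s|\le\varepsilon$ and $|\hat v-\max\tilde R_s|\le2D/\eta$.*

*(ii) For every round $t$ of the phase and every $z\in P$, we have $\Delta_t(z)\le\varepsilon$ and $|\ell_t(z)-\Delta_t(z)|\le\varepsilon$.*

*(iii) For every $t\in(s,T]$ and $x\in\mathbb R$, the fraction of $X_1,\dots,X_m$ with $\Delta_t(X_i)\le x$ is within $0.01$ of $q(\Delta_t\le x)$.*

*(iv) Let $Y=X+\lambda(X-X')$ for independent $X,X'\sim q$. For every $t\in(s,T]$ and $x\in\mathbb R$, if $\Pr[Y\in\Theta,\ \Delta_t(Y)\ge x]\ge p$, then some $Y_i\in P$ has $\Delta_t(Y_i)\ge x$.*

*Proof* (i) Apply Hoeffding's inequality at each point of $\Gamma$. Except with probability $T^{-4}$, it gives $\sup|\hat R-R_s|\le\varepsilon/(2\Lambda\eta)$. Together with (4), this is the first claim.

Both target log-densities are then within $\varepsilon$ of concave Lipschitz functions, because $\psi$ and $\Psi_{s,\hat v}$ are $\Lambda$-Lipschitz. By Proposition 1, at the cost of a further probability $T^{-4}$ we may treat all $2m+1$ samples as exact.

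As in Lemma 1(a), the function $\eta s\psi(\tilde R_s/s)$ is within $\eta$ of its maximum on a set of volume $\alpha^{N-1}$. It is at least $D$ below its maximum wherever $\tilde R_s<\max\tilde R_s-D/\eta$. So $X_0$ falls in the latter set with probability at most $e^{2\varepsilon+\eta}\alpha^5\le2T^{-5}$. This proves the second claim.

(ii) The increments of $\hat C$ are unbiased estimates of the rewards, and they lie in $[0,2m]$. On these estimates, exponential weights has regret at most $2m\sqrt{T\ln(2m)/2}\le\rho/3$ at all times (Cesa-Bianchi and Lugosi 2006, Theorem 2.2).

By the Azuma–Hoeffding inequality, except with probability $T^{-4}$, two further bounds hold at all times:

- each $\hat C_t(z)$ is within $\rho/3$ of the true reward of $z$ accumulated during Step 5;
- the forecaster's weighted sum of estimates is within $\rho/3$ of the reward it collected during Step 5.

The rounds before Step 5 contribute at most $\tau$ to each error. Passing from $R$ to $\tilde R$ contributes at most $2\xi$. Both claims now follow from (4).

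(iii), (iv) Up to an additive constant, $\Delta_t$ equals $\eta(\tilde R_t-\tilde R_s)$, which does not depend on the pool. Both statements are uniform in $x$, so the constant is irrelevant.

For each $t$, the Dvoretzky–Kiefer–Wolfowitz inequality bounds the failure probability of (iii) by $2e^{-2m/10^4}\le2T^{-5}$. For (iv), it suffices to consider the largest $x$ that satisfies the premise. The failure probability is then at most $(1-p)^m\le T^{-5}$. A union bound completes the proof. ∎

### A.4 Every completed phase decreases the potential

**Lemma 4** *On the event of Lemma 3, $Z_t\le1.1Z_s$ in every round $t$ of the phase. If the phase ends in round $t$, then $Z_t\le e^{-1/4}Z_s$.*

*Proof* We use induction on $t$. The induction hypothesis and $|G_t-G_{t-1}|\le\varepsilon$ give $Z_t\le2Z_s$.

*Step 1: convex approximations.* By (5), Lemma 1 applies at times $s$ and $t$. Define $F_s$ using the algorithm's $\hat v$, and $F_t$ using $\hat v=\max\tilde R_t$. With $v_0=G_s^*-D$, let
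$$K=\{(\theta,v):\theta\in\Theta,\ v_0\le v\le F_s(\theta)\},$$
$$L=\{(\theta,v):\theta\in\Theta,\ v_0\le v\le F_t(\theta)-3\varepsilon\}.$$
These sets are compact and convex, and the heights in $K$ lie in $[v_0,v_0+D]$. Integrating $e^v$ over their vertical sections gives
$$f_K=(e^{F_s}-e^{v_0})_+,\qquad g_L=(e^{F_t-3\varepsilon}-e^{v_0})_+ .$$
Write $f=e^{G_s}$ and $g=e^{G_t}$. By Lemma 1(b),
$$0\le f-f_K\le\varepsilon f+e^{v_0},\qquad0\le g-g_L\le4\varepsilon g+e^{v_0}+e^{G_t^*-D}.$$
Lemma 1(a) then yields
$$\int(f-f_K)\le2\varepsilon Z_s,\qquad\int(g-g_L)\le11\varepsilon Z_s.\tag{7}$$

By Lemma 3(i), $q\ge e^{-2\varepsilon}f_K/Z_s$. Together with (7), this has two consequences:

- $q$ is within total variation distance $4\varepsilon$ of the density $\pi=f/Z_s$;
- $q$ is at least $1-4\varepsilon$ times the $\theta$-marginal of $\mu$ conditioned on $K$.

*Step 2: the bodies overlap.* The phase had not ended in round $t-1$. By Lemma 3(ii), at least half of the $X_i$ therefore have $\Delta_t(X_i)>-1-2\varepsilon$. By Lemma 3(iii), $\pi(\Delta_t>-1-2\varepsilon)\ge0.48$.

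Let $I=\int\min(f,g)$. Then $I\ge0.48\,e^{-1.002}Z_s\ge0.17Z_s$. By (7),
$$\mu(K\cap L)=\int\min(f_K,g_L)\ge I-13\varepsilon Z_s\ge\mu(K)/10.$$

*Step 3: there is little new mass.* Suppose that $\mu(L)\ge1.05\,\mu(K\cap L)$. A point $(\theta,v)\in L\setminus K$ has $v\ge v_0$ and $v>F_s(\theta)$. By Lemma 1(b),
$$G_s(\theta)\le v+\varepsilon,\qquad G_t(\theta)\ge v+3\varepsilon.$$
So every such point has $\theta\in\Theta$ and $\Delta_t(\theta)\ge2\varepsilon$.

Apply Lemma 2 after shifting the heights by $v_0$, and use the lower bound on $q$ from Step 1. We obtain
$$\Pr[Y\in\Theta,\ \Delta_t(Y)\ge2\varepsilon]\ge(1-4\varepsilon)^2\frac{\lambda^3}{300(N+1)}\ge p.$$
By Lemma 3(iv), some pool point has $\Delta_t\ge2\varepsilon$. This contradicts Lemma 3(ii).

Hence $\mu(L)<1.05\,\mu(K\cap L)\le1.05\,I$, and (7) gives
$$Z_t\le1.05\,I+0.011Z_s.\tag{8}$$
Since $I\le Z_s$, the first claim follows.

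*Step 4: the end of the phase.* If the phase ends in round $t$, at least half of the $X_i$ have $\Delta_t(X_i)\le-1+\varepsilon$. So $\pi(\Delta_t\le-1+\varepsilon)\ge0.48$, and
$$I\le\big(1-0.48(1-e^{-0.999})\big)Z_s\le0.7Z_s.$$
By (8), $Z_t\le0.75Z_s\le e^{-1/4}Z_s$. ∎

### A.5 Proof of Theorem 1

The per-round limit holds by construction. The played points and Step 5 account for at most $2T$ evaluations. By (5), every learning rate that is used satisfies $\eta T\ge1$, so $Q(2^{-j}\eta_0)\le2\cdot4^{-j}Q(\eta_0)$ for these rates. The total number of replays is thus at most $3JQ(\eta_0)\le T$.

There are at most $T$ phases. With probability at least $1-1/T$, the event of Lemma 3 holds in all of them. We work on this event, and use Lemmas 1(a) and 4 repeatedly. Note that $H\ge D+2$.

At the start of the first phase, $\ln Z\le G^*\le H+1$. While $\eta=\eta_0$, we therefore have
$$G_t^*\le H+1+\ln1.1+D\le2H.$$
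After $J$ phases, $G^*\le H+1-J/4+D\le-2H$.

Halving $\eta$ halves $G$. The next learning rate thus starts with $\ln Z\le G^*\le-H$. During its $J$ phases,
$$G_t^*\le-H+\ln1.1+D\le0,$$
and at their end $G^*\le-H-J/4+D\le-2H$. By induction, $G_t^*\le0$ for all later learning rates.

The initial stage has at most $2H/\eta_0$ rounds. Altogether,
$$\max_\Theta\tilde R_t-W_t\le2H/\eta_0\qquad\text{for all }t\le T.\tag{9}$$
Undoing the map $\sigma$ adds at most one, and passing from $\tilde R_t$ to the original $R_t$ adds at most $\xi$. Substituting $H=\tilde O(\Lambda N^2)$ and (2) proves the theorem. ∎

### A.6 Proof of Corollary 1

The proof of (9) uses the bound $|R_t-\tilde R_t|\le\xi$ for the original rewards only at points of $\Gamma$. Take $\tilde R_t=\bar R_t$. By the Azuma–Hoeffding inequality, this bound holds at all points of $\Gamma$ and all $t\le T$ with probability at least $1-1/T$. Condition on such a reward sequence and apply (9). ∎

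## B Proof of lower bounds

Both bounds use the same two-stage instance. In the first stage, the location of the optimum is encoded in a small region that the learner cannot find. The second stage reveals this region, but its own reward shows the optimum only as a narrow peak. One parameter is thus hidden behind another, as in the lower bound of Rajaraman and Han (2026) for convex losses.

### B.1 The construction

For $\theta\in\Theta$, write
$$y=(\theta_1,\dots,\theta_k),\qquad w=(\theta_{k+1},\dots,\theta_{2k}),\qquad z=\theta_{2k+1}.$$
Let
$$\kappa=\lceil(8MT)^{1/k}\rceil,\qquad\delta=\frac1{N\kappa},\qquad h=\frac{\delta^3}{16},\qquad\mathcal U=\{0,\delta,\dots,(\kappa-1)\delta\}^k .$$
Then $|\mathcal U|\ge8MT$ and $h=\Omega(\omega)$. Draw $u$ and $v$ independently and uniformly from $\mathcal U$, and define
$$b_0=z-\|y\|_2^2,\qquad\ell=b_0+\|y-u\|_2^2,$$
$$a=2h-\ell,\qquad b=\min\Big\{b_0,\ \ell-\frac{\delta^2}4\|w-v\|_\infty\Big\}.$$
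The functions $\ell$ and $a$ are affine, and $b$ is concave. Put
$$f=\min\{b,0\},\qquad g=\min\{a,0\}+(\min\{a,b\})_+ .$$
Both take values in $[-2,1]$. We need four properties.

1. **Concavity.** The function $f$ is concave. Checking the signs of $a$ and $b$ gives $f+g=\min\{a,b,a+b\}$, which is concave too.
2. **A common maximizer.** Let $\theta^*$ have $y=u$, $w=v$ and $z=\|u\|_2^2+h$. These coordinates sum to at most $(2k+1)/N<1$, and the remaining weight is put on $\theta_N$. Then $a(\theta^*)=b(\theta^*)=h$. Since $a+b\le2h$ everywhere, $\theta^*$ maximizes both $f$ and $g$, with values $0$ and $h$.
3. **The first stage hides $u$.** We have $|b-b_0|\le\delta^2/4$ everywhere, and $b=b_0$ if $\|y-u\|_2\ge\delta/2$. In the latter case $f$ equals $f_0=\min\{b_0,0\}$, which depends on neither $u$ nor $v$.
4. **The second stage hides $v$.** If $\|w-v\|_\infty\ge\delta/2$, then $a+b\le0$. In this case $g$ equals $g_0=\min\{a,0\}\le0$, which does not depend on $v$.

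Let $T_1=\lfloor T/2\rfloor$ and $1\le T_2\le T_1$. The mean rewards are
$$\frac12+\frac{T_2}{8T_1}f\ \text{ for the first }T_1\text{ rounds},\qquad\frac12+\frac g8\ \text{ for the next }T_2\text{ rounds},$$
and $1/2$ afterwards. After $j$ rounds of the second stage, their sum is a constant plus
$$\tfrac18\big((T_2-j)f+j(f+g)\big).$$
So all partial sums of the mean rewards are concave.

Call an evaluation a *hit* in either of two cases:

- it is made during the first stage, and $\|y-u\|_2<\delta/2$;
- it is made during the second stage, and $\|w-v\|_\infty<\delta/2$.

In the *null environment*, $f$ and $g$ are replaced by $f_0$ and $g_0$. There the evaluations of the first stage are independent of $u$, and all evaluations are independent of $v$. Each evaluation is a hit for at most one value of the relevant parameter. Hence
$$\Pr\nolimits_{\rm null}[\text{some hit}]\le MT/|\mathcal U|\le1/8.\tag{10}$$

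Played points count as evaluations. If there is no hit, the learner therefore loses at least $h/8$ against $\theta^*$ in every round of the second stage. Its mean reward never exceeds that of $\theta^*$ in any round.

### B.2 Proof of Theorem 2

Take $T_2=T_1$, and let the rewards equal their means. The sequence is $0$-concave. A one-pass learner receives the same answers as in the null environment until its first hit. By (10), its expected regret, averaged over $u$ and $v$, is at least $\frac78T_1h/8=\Omega(\omega T)$. Some pair $(u,v)$ attains this average. ∎

The same counting gives the two examples announced in Sect. 5.2.

- The constant sequence $r_t=(\delta/2-\|w-v\|_\infty)_+$ has unimodal partial sums, yet forces regret $\Omega(\delta T)$.
- Exchanging the two stages leaves $R_T$ concave, yet forces regret $\Omega(hT)$.

In both cases replay reveals nothing before the narrow peak is hit.

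### B.3 Proof of Theorem 3

For the first term, let $r_t(\theta)$ be $\theta_1$ or $1-\theta_1$, according to independent fair coins. All partial sums are affine. Every learner has expected reward $T/2$, while $\mathrm E[\max R_T]=T/2+\Omega(\sqrt T)$.

This dominates the second term if $M>\sqrt T$. So assume $M\le\sqrt T$, and take
$$T_2=\big\lfloor(T_1^2/M)^{1/3}\big\rfloor\ge1 .$$

*The rewards.* Partition $\Theta$ into $\exp(O(N\ln(NT)))$ cells of $\ell_1$ diameter at most $h/T$, and fix a representative of each cell. In the first stage, the reward is constant on each cell. Its value is a Bernoulli variable whose mean is the mean reward at the representative. These variables are independent across rounds and cells, given $u$ and $v$. Later rewards equal their means. Hits in the first stage are defined through the representatives, so (10) still holds.

The function $b$ is $2$-Lipschitz in $\ell_1$. So $f$ vanishes at the representative of the cell of $\theta^*$, and the use of representatives changes the mean partial sums by at most one. Apply Hoeffding's inequality for all cells and times. For a large enough $C$, the sequence is $\xi$-concave except with probability $h/(100T)$.

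*Replay gives too little information.* Generate each Bernoulli variable when it is first requested. Consider a *hybrid* environment that agrees with the null environment, with one exception: first-stage variables that are first requested during the second stage are drawn with their true means.

By properties 3 and 4, the true and the hybrid environment can be coupled to agree until the first hit. They therefore have the same probability of a hit.

The hybrid and the null environment differ in at most $MT_2$ draws. In each draw, the two means lie in $[1/4,1/2]$ and differ by at most $T_2/(32T_1)$. The Kullback–Leibler divergence per draw is thus at most $(T_2/T_1)^2/100$. By the chain rule, for each $(u,v)$ the divergence between the two transcripts is at most
$$\frac{MT_2^3}{100\,T_1^2}\le\frac1{100}.$$
By Pinsker's inequality and (10), the probability of a hit in the true environment is at most $1/8+\sqrt{1/200}<1/4$.

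*The regret.* The learner chooses $\theta_t$ before evaluating $r_t$. Its expected reward in each round of the first stage is therefore at most that of $\theta^*$. The expected regret is consequently at least $\frac34T_2h/8$.

Sequences that are not $\xi$-concave contribute at most $h/100$ to this expectation. Hence some $\xi$-concave sequence gives expected regret at least
$$T_2h/16=\Omega\big(\omega T^{2/3}M^{-1/3}\big).$$
Taking the worse of the two instances proves the theorem. ∎
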